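# Universal Policy Learning: Optimal Ratios for Multi-Agent Online Coordination on Every Admissible Class of Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-agent online coordination (MA-OC), each agent picks one action per round and the team earns a set function of the chosen actions. Guarantees beyond submodularity have been derived one class of objectives at a time, often without a matching hardness result. We treat all *admissible* classes at once. A class of normalized monotone functions is admissible if it is closed under nonnegative combinations, minors and truncation, and contains every function whose marginal gains are sufficiently close to 1. Examples are the $\alpha$-weakly DR-submodular, $\gamma$-weakly submodular and $(\gamma,\beta)$-weakly submodular functions with $\alpha,\gamma<1<\beta$.

We give one explicit decentralized algorithm, `MA-UPL`, which has an integer accuracy level and is not told the class. Every admissible class $\mathcal C$ has a threshold $\rho(\mathcal C)$ with two properties. First, at a level depending only on $\mathcal C$ and $\varepsilon$, `MA-UPL` attains the ratio $\rho(\mathcal C)-\varepsilon$ with square-root dynamic regret against an oblivious environment. It uses linearly many marginal queries and one exchange with neighbors per round. Second, the ratio $\rho(\mathcal C)+\varepsilon$ requires exponentially many value queries, even offline and with full centralization.

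We also show that $\rho(\mathcal C)>0$ exactly when the submodularity ratio is bounded away from zero on $\mathcal C$. Our formula for $\rho(\mathcal C)$ is variational, and we give no effective bound on the required level.

## 1 Introduction

Target tracking, area monitoring and task assignment all ask a team of agents to choose actions jointly while the environment changes [1, 2]. The team's utility is often submodular, but objectives such as the reduction of estimation error are only approximately so [3]. Several relaxations of submodularity describe such objectives [4, 6, 7], and each has its own algorithms.

Zhang et al. [1] brought these relaxations to MA-OC. In their `MA-SPL` algorithm, each agent keeps a distribution over its actions and moves it along a *surrogate gradient*, which is a weighted average of marginal gains. Independent sampling rounds these policies without loss for any set function. The weights, however, are designed by hand for each class.

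For $\alpha$-weakly DR-submodular objectives, the resulting ratio $1-e^{-\alpha}$ matches the hardness bound of [7]. For $\gamma$-weakly and $(\gamma,\beta)$-weakly submodular objectives, the guarantees have continued to improve [5, 6, 8], and we know of no published matching bound. The most recent improvement uses a centralized exchange process [8]. This suggests a first question.

> **Q1:** *Can decentralized policy learning reach the best ratio available to any efficient algorithm?*

An answer for the known classes would still leave the next relaxation to be treated from scratch. We therefore also ask:

> **Q2:** *Can one algorithm be optimal for all such classes, and which classes admit a constant ratio at all?*

We answer both questions for admissible classes (Definition 1). We enlarge the surrogates of [1] in two ways: a queried set may contain several draws from one agent's policy, and the weights may be negative. We then prove that the enlarged family is complete. If none of its members can guarantee a ratio, then no algorithm with subexponentially many queries can exceed that ratio.

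Our contributions are as follows.

- **An exact characterization.** For every admissible class, three numbers coincide: the best ratio with subexponentially many queries, the best ratio certified by a surrogate with polynomial weights, and the worst value of a policy whose marginal gains cannot distinguish it from a good joint action. In particular, unlimited computation and subexponentially many queries give no better constant than polynomial time.
- **A universal algorithm.** `MA-UPL` approaches this threshold on every admissible class as its level grows. It needs no class parameters, works on any connected graph, and uses only the local marginal oracle of [1].
- **The boundary of approximability.** An admissible class has a constant-factor algorithm if and only if its members are all $\gamma$-weakly submodular for a common $\gamma>0$.

**Related Work.** Appendix A reviews the literature and credits the ideas that we use. Table 1 compares the closest guarantees.

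*Table 1. Guarantees with one action per agent. Here $\phi=\beta(1-\gamma)+\gamma^2$, and arbitrarily small losses are omitted.*

| Method | Objectives | Setting | Ratio | Matching hardness |
|---|---|---|---|---|
| Residual random greedy [5] | $\gamma$-weak | offline | $\gamma^2/(1+\gamma)^2$ | no |
| `MA-SPL` [1] | $\alpha$-weak DR | decentralized, online | $1-e^{-\alpha}$ | yes [7] |
| `MA-SPL` [1] | $(\gamma,\beta)$-weak | decentralized, online | $\gamma^2(1-e^{-\phi})/\phi$ | no |
| MGPE [8] | $\gamma$-weak | centralized, online | $1-\big(\frac{\gamma}{2-\gamma}\big)^{\gamma^2/(2-2\gamma)}$ | no |
| `MA-UPL` | every admissible $\mathcal C$ | decentralized, online | $\rho(\mathcal C)$ | yes (Theorem 5) |

## 2 Problem Setup

We use the model of [1]. There are $n$ agents on a connected undirected graph of diameter at most $d$, where $d\ge1$. Agent $i$ has a nonempty set $\mathcal V_i$ of $\kappa_i$ actions. These sets are disjoint, their union is $\mathcal V$, and $\kappa=|\mathcal V|$. A set is *feasible* if it has at most one action of each agent. It is a *profile* if it has exactly one.

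In round $t$ the agents play a profile $A_t$ and earn $f_t(A_t)$. Agent $i$ may then query $f_t(a\mid S)=f_t(S\cup\{a\})-f_t(S)$ for any $a\in\mathcal V_i$ and $S\subseteq\mathcal V$. The round ends with one exchange of messages between neighbors.

**Dynamic $\varrho$-Regret.** For comparison profiles $O_1,\dots,O_T$, define

$$R_\varrho(T)=\varrho\sum_{t=1}^T f_t(O_t)-\sum_{t=1}^T f_t(A_t),\qquad P_T=\sum_{t=2}^T|O_t\triangle O_{t-1}|.$$

Taking each $O_t$ to be optimal for $f_t$ gives the regret studied in [1].

## 3 Preliminaries

**Notations.** All objectives are defined on finite sets, are monotone, and satisfy $f(\emptyset)=0$. We write $f(A\mid S)=f(A\cup S)-f(S)$ and $\mathbb N=\{0,1,\dots\}$. The set $\Delta_L$ of distributions on $\{0,\dots,L\}$ has coordinates $(p_1,\dots,p_L)$. The point mass at $c$ is $e_c$, and $\mathrm{Ber}(z)=(1-z)e_0+ze_1$. Running times count arithmetic operations, oracle calls and uniform random draws.

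**Policies.** A policy $\pi=(\pi_1,\dots,\pi_n)$ assigns to each agent a probability distribution on its actions. Its value is $F(\pi)=\mathbb E f(\{a_1,\dots,a_n\})$ for independent $a_i\sim\pi_i$. This is the policy-based continuous extension of [1].

**Weak Submodularity.** Consider the following conditions, for all $S\subseteq S'$ and $u\notin S'$:

$$\sum_{v\in S'\setminus S}f(v\mid S)\ge\gamma f(S'\mid S),\qquad \sum_{v\in S'\setminus S}f(v\mid S'\setminus\{v\})\le\beta f(S'\mid S),\qquad f(u\mid S)\ge\alpha f(u\mid S').$$

The first defines $\gamma$-weak submodularity, the first two define $(\gamma,\beta)$-weak submodularity, and the third defines $\alpha$-weak DR-submodularity. For a class $\mathcal C$, let $\gamma(\mathcal C)$ be the largest $\gamma\in[0,1]$ for which all its members satisfy the first condition.

**Definition 1.** A class $\mathcal C$ of objectives is *admissible* if it has the following properties.

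- **(A1) Combinations.** Nonnegative linear combinations of members on a common ground set are members.
- **(A2) Minors.** Let $f\in\mathcal C$ have ground set $\mathcal V$, let $R\subseteq\mathcal V$, and let $\varphi$ be a partial map from a finite set to $\mathcal V$. Then $S\mapsto f(\varphi(S)\mid R)$ is a member.
- **(A3) Truncation.** If $f\in\mathcal C$ and $b\ge0$, then $\min\{f,b\}\in\mathcal C$.
- **(A4) Slack.** For some $\delta\in(0,1)$, the class contains every objective with $f(v\mid S)\in[1-\delta,1+\delta]$ for all $S$ and $v\notin S$.

Property (A2) allows actions to be renamed, copied, deleted, made useless or taken in advance. Property (A4) says that the class tolerates small violations of diminishing returns.

**Proposition 1** (Proof in Appendix B). *For $\alpha,\gamma\in(0,1)$ and $\beta>1$, each of the three conditions above defines an admissible class. Finite intersections of admissible classes are admissible.*

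**The Benchmark.** Let $\rho_{\rm query}(\mathcal C)$ be the supremum of the expected approximation ratios that randomized offline algorithms can guarantee on all instances with $f\in\mathcal C$, using $2^{o(\kappa)}$ value queries. These algorithms know $\mathcal C$, may query any set, receive exact answers, and have unlimited computation.

## 4 Multi-Draw Surrogate Framework

Fix an admissible class $\mathcal C$.

### 4.1 Contexts and Surrogate Rules

**Definition 2.** A *context* is a pair $(p,c)$, where $p$ is a distribution on $\mathbb N$ and $c\in\mathbb N$. Given a policy $\pi$, the random set $S_i^{p,c}$ consists of $c$ draws from $\pi_i$ and, for every $j\ne i$, of $c_j\sim p$ draws from $\pi_j$. All counts and draws are independent. Define $g^{p,c}(\pi)\in\mathbb R^{\mathcal V}$ by

$$g^{p,c}_a(\pi)=\mathbb E f(a\mid S_i^{p,c})\qquad(a\in\mathcal V_i).$$

We write $\Omega_M$ for the set of contexts in which $p$ has mean at most $M$.

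A *triple* $X=(f,\pi,O)$ consists of an instance with objective $f\in\mathcal C$, a policy and a profile. The numbers of agents and actions are arbitrary. Put

$$U_X(p,c)=\langle g^{p,c}(\pi),\mathbf 1_O\rangle,\qquad Y_X(p,c)=\langle g^{p,c}(\pi),\pi\rangle,\qquad D_X=U_X-Y_X.$$

Thus $D_X(p,c)$ is the total advantage, in one context, of the actions in $O$ over fresh draws from the policy.

**Definition 3.** A finite signed measure $\mu$ on some $\Omega_M$ *certifies* $\varrho\ge0$ if every triple satisfies

$$\varrho f(O)\le F(\pi)+\int D_X\,d\mu. \tag{1}$$

A *rule* of order $L\ge1$ is a function $w$ on $\Delta_L\times\{0,\dots,L\}$ such that each $w(\cdot,c)$ is a polynomial with rational coefficients. Its surrogate gradient is

$$\ell^w(\pi)=\mathbb E\big[w(p,c)\,g^{p,c}(\pi)\big],\qquad (p,c)\text{ uniform on }\Delta_L\times\{0,\dots,L\}.$$

We identify $w$ with the measure that has density $w$ with respect to this uniform distribution. The integral in (1) is then $\langle\ell^w(\pi),\mathbf 1_O-\pi\rangle$. Let $\rho_{\rm rule}(\mathcal C)$ be the supremum of the ratios certified by rules.

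**Remark 1.** The weakly submodular surrogates of [1] use positive weights on the contexts $(\mathrm{Ber}(z),0)$. Our field $\ell^w$ need not be the gradient of any function. The regret analysis uses only (1).

### 4.2 Indifferent Policies and Query Lower Bounds

**Definition 4.** For $\xi\in(0,1]$, a triple is *$\xi$-indifferent* if $f(O)=1$ and $|D_X|\le\xi$ on $\Omega_{1/\xi}$. Define

$$\iota_\xi=\inf\{F(\pi):(f,\pi,O)\text{ is }\xi\text{-indifferent}\},\qquad \rho_{\rm ind}(\mathcal C)=\lim_{\xi\downarrow0}\iota_\xi.$$

The choice $\pi=\mathbf 1_O$ shows that $\iota_\xi\le1$. The limit exists because $\iota_\xi$ can only grow as $\xi$ decreases.

Indifference only says that single actions of $O$ look ordinary on average. Our first theorem turns this into an instance whose optimum is hidden from arbitrary queries.

**Theorem 1** (Proof in Appendix C). *Let $\varepsilon\in(0,1)$, and let $(f,\pi,O)$ be $\xi$-indifferent with $\xi=\varepsilon\delta/15$. There are $K\in\mathbb N$ and $\tau>0$ such that the following holds for all large $n$. On $n$ agents with $K$ actions each, $\mathcal C$ contains a function $f_0$ and a function $f_Z$ for each profile $Z$, all with values in $[0,1]$, such that:*

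**1)** *$f_Z(Z)=1$;*

**2)** *$f_0(S)\le F(\pi)+\varepsilon$ for every feasible $S$;*

**3)** *for every fixed set $S$ and uniformly random $Z$, we have $\Pr[f_Z(S)\ne f_0(S)]\le2^{-\tau n}$.*

### 4.3 Completeness of Surrogate Rules

Indifferent triples are the only obstruction to a certificate.

**Theorem 2** (Proof in Appendix D).

**1)** *For every $\xi\in(0,1]$, some signed measure on $\Omega_{1/\xi}$ of total variation at most $1/\xi$ certifies $\iota_\xi$.*

**2)** *Every certified ratio is at most $1-e^{-\gamma(\mathcal C)}$.*

This measure serves all team sizes at once. It lives on an infinite-dimensional space, however, and need not have a finite description. Direct discretization does not suffice, because the functions $D_X$ have no common bound or modulus of continuity. Part 2 provides the missing structure: if a positive ratio is certified, the whole class is weakly submodular. We use this to bound the number of draws and to smooth the weights.

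**Theorem 3** (Proof in Appendix E). *If a signed measure certifies $\varrho>0$, then every $\varrho'\in[0,\varrho)$ is certified by a rule.*

## 5 Universal Multi-Agent Policy Learning

For $k\ge1$, let $\mathcal W_k$ be the set of rules of order and degree at most $k$ whose coefficients are fractions $a/b$ with integers $|a|\le k$ and $1\le b\le k$. These sets are finite and increasing, and every rule belongs to one of them. Let $J=|\mathcal W_k|$, and let $W\ge1$ bound $|w|$ for all $w\in\mathcal W_k$. Both constants depend only on $k$.

The agents train one policy per rule and learn which of these policies to play. Below, $\Pi$ denotes Euclidean projection onto the relevant probability simplex.

**Algorithm 1: Multi-Agent Universal Policy Learning (`MA-UPL`)**

*Input:* level $k$, step sizes $\eta,\lambda$, and diameter bound $d$.

*Initialization.* For each $w\in\mathcal W_k$, agent $i$ holds its own policy $\pi_i^w(1)$ and a copy of every other agent's policy, all uniform. Fix $w_0\in\mathcal W_k$. For $t\le1$, put $x(t)=e_{w_0}$ and $\hat w(t)=w_0$.

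In round $t$, agent $i$ does the following.

1. *Action sampling.* Play an action drawn from $\pi_i^{\hat w(t-2d)}(t)$.
2. *Policy update.* For each rule $w$, draw $(p,c)$ uniformly from its domain. Generate $S=S_i^{p,c}$ from the locally held policies for $w$. Set
$$\hat\ell_i^w(t)=\big(w(p,c)f_t(a\mid S)\big)_{a\in\mathcal V_i},\qquad \pi_i^w(t+1)=\Pi\big(\pi_i^w(t)+\eta\hat\ell_i^w(t)\big).$$
3. *Scoring.* For each rule $w$, draw $b_1,\dots,b_i$ independently from the locally held policies of agents $1,\dots,i$. Set $y_{i,w}(t)=f_t(b_i\mid\{b_1,\dots,b_{i-1}\})$.
4. *Information exchange.* Send the locally held policies to all neighbors, and keep the newest copy of each. Relay all new scores and announcements.

Once agent 1 has all scores of round $t$, it forms $y_w(t)=\sum_i y_{i,w}(t)$ and $x(t+1)=\Pi(x(t)+\lambda y(t))$. It then draws $\hat w(t+1)\sim x(t+1)$ and announces it.

A message reaches every agent within $d$ exchanges, so $\hat w(t)$ is known to all by round $t+2d$. Each round uses $J(\kappa+n)$ marginal queries in total, and each message contains $O(J\kappa)$ numbers.

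**Assumption 1.** The objectives $f_1,\dots,f_T\in\mathcal C$ and the comparison profiles are fixed in advance. All marginal gains are at most $B$, and $P_T\le P$. The agents know $T,B,P,d$ and the action sets.

**Theorem 4** (Proof in Appendix F). *Suppose that Assumption 1 holds and some rule in $\mathcal W_k$ certifies $\varrho$. With*

$$\eta=\frac1{WB}\sqrt{\frac{n+P}{\kappa(1+4nkd)T}},\qquad \lambda=\frac1{nB}\sqrt{\frac{2}{J(1+4d)T}},$$

*Algorithm 1 satisfies*

$$\mathbb E R_\varrho(T)\le WB\sqrt{\kappa(1+4nkd)(n+P)T}+nB\sqrt{2J(1+4d)T}.$$

The preceding theorems combine to give our main result.

**Theorem 5** (Proof in Appendix G). *For every admissible class $\mathcal C$,*

$$\rho_{\rm query}(\mathcal C)=\rho_{\rm ind}(\mathcal C)=\rho_{\rm rule}(\mathcal C).$$

*Write $\rho(\mathcal C)$ for this number, and let $\varepsilon>0$.*

**1)** *There is $k_0=k_0(\mathcal C,\varepsilon)$ such that, for every $k\ge k_0$ and under Assumption 1, `MA-UPL` has*

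$$\mathbb E R_{\rho(\mathcal C)-\varepsilon}(T)=O_k\Big(B\sqrt{\kappa nd\,(n+P)\,T}\Big).$$

*On a fixed $f\in\mathcal C$, it gives an expected $(\rho(\mathcal C)-2\varepsilon)$-approximation in time polynomial in $\kappa$, for fixed $k$ and $\varepsilon$.*

**2)** *There are $K$ and $\tau'>0$ such that the following holds for all large $n$. Every randomized algorithm that queries or outputs at most $2^{\tau'n}$ sets has expected value at most $\rho(\mathcal C)+\varepsilon$ on some $f\in\mathcal C$ with $n$ agents, $K$ actions each, and optimum 1. The same bound holds for the average reward of an online algorithm on the sequence $f_t=f$.*

**3)** *With $\gamma=\gamma(\mathcal C)$, we have $\gamma^2/(1+\gamma)^2\le\rho(\mathcal C)\le1-e^{-\gamma}$. In particular, $\rho(\mathcal C)>0$ if and only if $\gamma(\mathcal C)>0$.*

**Remark 2.** By Proposition 1, `MA-UPL` approaches the optimal ratio for $\gamma$-weakly and $(\gamma,\beta)$-weakly submodular objectives whenever $0<\gamma<1<\beta$. Any constant ratio proved for these classes by a polynomial-query algorithm therefore also holds for `MA-UPL`, up to $\varepsilon$.

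**Remark 3.** An agent with a budget of $b$ actions can be replaced by $b$ agents holding copies of its actions. By (A2), $\rho(\mathcal C)$ is thus also the offline threshold for partition matroids with arbitrary capacities.

**Remark 4.** The submodular functions alone do not satisfy (A4). They belong to every $\alpha$-weakly DR-submodular class, whose threshold is at least $1-e^{-\alpha}$ by [1]. Hence `MA-UPL` approaches $1-1/e$ on them as well.

## 6 Conclusion

For admissible objectives with one action per agent, decentralized policy learning reaches the same approximation threshold as the strongest offline algorithms with subexponentially many queries. A single algorithm approaches this threshold on every such class, and weak submodularity determines whether it is positive. Finding its value for a given class is now one extremal problem: indifferent triples give upper bounds, rules give lower bounds, and the two meet.

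## Appendix A: Literature Review

**Weakly Submodular Maximization.** Das and Kempe [4] introduced the submodularity ratio and obtained $1-e^{-\gamma}$ under a cardinality constraint. Harshaw et al. [7] proved this optimal for the full class. Chen, Feldman and Karbasi [5, Theorem 1.1] obtained $\gamma^2/(1+\gamma)^2$ in expectation under any matroid, with polynomially many queries. This is the lower bound in Theorem 5(3). Better ratios appear in [6, 8]. These matroid results cover more constraints than ours, for specific classes of objectives.

**Surrogates and Online Learning.** Our rules extend the non-oblivious potentials of [12], their continuous form [13], and the policy surrogates of [1]. Linear programming has been used to optimize such potentials [12] and local utilities in resource allocation games [15]. Inequality (1) is a form of the linearizability of [14], where it is a sufficient condition for low approximate regret. We prove a converse for admissible classes. Offline-to-online conversions are known for linear objectives [16] and robust greedy algorithms [17]. Our policy update is online gradient ascent [19].

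**Hardness and Universal Algorithms.** Theorem 1 builds on Vondrák's symmetry-gap method [9], which enlarges a small instance and flattens it near symmetric points. Feldman and Kuhnle [10] use an enlargement that preserves unit capacities, and [7] hides a planted solution in a weakly submodular function. Our construction uses only (A1)–(A4), and its hypothesis is dual to (1). The overall statement is inspired by Raghavendra's theorem [11] that one relaxation is optimal for every constraint satisfaction problem under the Unique Games Conjecture. Our lower bound concerns queries and is unconditional.

## Appendix B: Proof of Proposition 1

All three conditions are homogeneous linear inequalities, which gives (A1).

For (A2), let $f'=f(\varphi(\cdot)\mid R)$, take $S\subseteq S'$, and put $A=\varphi(S)\cup R$ and $A'=\varphi(S')\cup R$.

- Every element of $A'\setminus A$ has a preimage in $S'\setminus S$. This preserves the first condition.
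- The gain $f'(v\mid S'\setminus\{v\})$ vanishes unless $\varphi(v)$ is defined, lies outside $R$, and has no other preimage in $S'$. Such elements $v\in S'\setminus S$ have distinct images in $A'\setminus A$, and their gains are $f(\varphi(v)\mid A'\setminus\{\varphi(v)\})$. This preserves the second condition.
- If $\varphi(u)$ is undefined or lies in $A'$, then $f'(u\mid S')=0$. Otherwise the third condition is inherited directly.

For (A3), let $\bar f=\min\{f,b\}$. Then $\bar f(A\mid S)=\min\{f(A\mid S),(b-f(S))_+\}$. This gives the third condition. It also gives the first, since $\sum_j\min\{x_j,t\}\ge\min\{\sum_jx_j,t\}$ for nonnegative numbers.

For the second condition, put $t=(f(S')-b)_+$. For $A\subseteq S'$ we have $\bar f(S'\mid A)=(f(S'\mid A)-t)_+$. The claim follows because $(x-t)_+/x$ is nondecreasing and $f(v\mid S'\setminus\{v\})\le f(S'\mid S)$ for $v\in S'\setminus S$.

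Property (A4) holds whenever $(1-\delta)/(1+\delta)\ge\max\{\alpha,\gamma,1/\beta\}$. For a finite intersection, take the smallest $\delta$. ∎

## Appendix C: Proof of Theorem 1

Let the triple have $m$ agents, write $O=\{o_1,\dots,o_m\}$, and let $\bar B$ be the largest value of $f$. Choose $\tau\in(0,1/2]$ so that, for all large $n$,

$$\theta:=m\bar B\,(m^2/n+2m\tau)\le\xi/2.$$

Set $K=\lceil2e/(\varepsilon\tau)\rceil$, $r=\tau n$ and $s=n/\varepsilon$. The new instance has action sets $\mathcal V_1,\dots,\mathcal V_n$ of size $K$. Fix a profile $Z=\{z_1,\dots,z_n\}$.

**Step 1: a random embedding.** Choose a uniform injection $\sigma:\{1,\dots,m\}\to\{1,\dots,n\}$. For each $i$, let $\varphi$ send $z_{\sigma(i)}$ to $o_i$ and every other action in $\mathcal V_{\sigma(i)}$ to an independent draw from $\pi_i$. Leave $\varphi$ undefined elsewhere, and put $\Phi_Z(S)=\mathbb E f(\varphi(S))$.

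Define $\Phi_0$ in the same way, but send $z_{\sigma(i)}$ to an independent draw as well. Then $\Phi_0$ does not depend on $Z$. Both functions belong to $\mathcal C$ by (A1) and (A2). Let $\Gamma=\Phi_Z-\Phi_0$.

**Step 2: the difference has small marginals.** We claim that if $|S|\le2s$, $|S\cap Z|\le2r$ and $v\notin S$, then

$$|\Gamma(v\mid S)|\le\frac{3\xi}{n},\qquad |\Gamma(S)|\le\frac{6\xi r}{n}. \tag{2}$$

Let $v\in\mathcal V_u$ and $c=|S\cap\mathcal V_u|$. Let $p$ be the empirical distribution of the $n$ counts $|S\cap\mathcal V_j|$. Its mean is at most $2/\varepsilon\le1/\xi$. We have

$$n\,\Phi_Z(v\mid S)=\sum_{i=1}^m\mathbb E\big[f(\varphi(v)\mid\varphi(S))\;\big|\;\sigma(i)=u\big]. \tag{3}$$

Given $\sigma(i)=u$, couple the other values of $\sigma$ with independent uniform indices in $\{1,\dots,n\}$. The coupling fails with probability at most $m^2/n$. The probability that one of these indices $j$ has $z_j\in S$ is at most $2m\tau$. Outside these events, the other $m-1$ agents contribute to $\varphi(S)$ exactly as in Definition 2 with count distribution $p$.

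Hence (3) is within $\theta$ of

$$\begin{cases}
Y_X(p,c), & z_u\notin S\cup\{v\},\\
Y_X(p,c)+D_X(p,c), & v=z_u,\\
Y_X(p,c)+D_X(p,c)-D_X(p,c-1), & z_u\in S.
\end{cases}$$

The last case uses the identity

$$f(a\mid A\cup\{o_i\})=f(a\mid A)+f(o_i\mid A\cup\{a\})-f(o_i\mid A)$$

with $A=S_i^{p,c-1}$ and $a\sim\pi_i$.

The same coupling shows that $n\Phi_0(v\mid S)$ is within $\theta$ of $Y_X(p,c)$. Thus $n|\Gamma(v\mid S)|\le2\xi+2\theta\le3\xi$. Since $\Gamma(S\setminus Z)=0$, adding the elements of $S\cap Z$ one at a time gives the second bound in (2).

**Step 3: removing the difference within the class.** Let $h(x)=\min\{1,(2-x)_+\}$ and

$$\chi(S)=h(|S\cap Z|/r)\,h(|S|/s).$$

Adding an action changes $\chi$ by at most $1/r+1/s\le2/r$. If $\chi(S)=0$, then $\chi$ vanishes on all supersets of $S$. Otherwise (2) applies. Every marginal of $\chi\Gamma$ therefore has absolute value at most

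$$\frac{3\xi}{n}+\frac{6\xi r}{n}\cdot\frac2r=\frac{\varepsilon\delta}{n}.$$

By (A4) and scaling, the function $\varepsilon|S|/n-\chi(S)\Gamma(S)$ belongs to $\mathcal C$. Adding $\Phi_Z$ and truncating shows that $\mathcal C$ contains

$$f_Z(S)=\min\Big\{1,\ (1-\chi(S))\Phi_Z(S)+\chi(S)\Phi_0(S)+\frac{\varepsilon|S|}{n}\Big\}.$$

It also contains $f_0(S)=\min\{1,\Phi_0(S)+\varepsilon|S|/n\}$.

**Step 4: the three claims.** Since $n\ge2r$, we have $\chi(Z)=0$. Also $\Phi_Z(Z)=f(O)=1$, which proves 1). For feasible $S$, monotonicity gives $\Phi_0(S)\le F(\pi)$, which proves 2).

If $|S|\ge s$, both functions equal 1. If $|S|<s$, they can differ only when $|S\cap Z|>r$. For uniform $Z$, this count is a sum of independent Bernoulli variables with total mean $|S|/K\le r/(2e)$. With $l=\lfloor r\rfloor+1$, a union bound gives

$$\Pr[|S\cap Z|\ge l]\le\frac{(r/(2e))^l}{l!}\le2^{-l}\le2^{-\tau n}.$$

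This proves 3). ∎

## Appendix D: Proof of Theorem 2

### D.1 Proof of Part 1

Let $M=1/\xi$. The distributions on $\mathbb N$ with mean at most $M$ form a compact set in total variation, by Markov's inequality and Fatou's lemma. Thus $\Omega_M$ is locally compact. By the Riesz representation theorem, its finite signed measures form the dual of $C_0(\Omega_M)$, the space of continuous functions vanishing at infinity.

Suppose that every $\pi_i$ has full support. Then $D_X$ is continuous in $p$. As $c\to\infty$, the set $S_i^{p,c}$ contains all of $\mathcal V_i$ with probability tending to 1, uniformly in $p$. Hence $D_X\in C_0(\Omega_M)$. Define

$$\mathcal K=\{(F(\pi),D_X):f(O)=1,\ \pi\text{ has full support}\}\subseteq\mathbb R\times C_0(\Omega_M).$$

This set is convex. Given two triples, place them on disjoint teams and use the objective

$$t f_1(S\cap\mathcal V^{(1)})+(1-t)f_2(S\cap\mathcal V^{(2)}),$$

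which belongs to $\mathcal C$. The counts in a context are independent, and their law does not depend on the team size. So both $F$ and $D_X$ combine with weights $t$ and $1-t$.

Every $(y,D)\in\mathcal K$ satisfies

$$\max_{\|\mu\|\le1/\xi}\Big(y+\int D\,d\mu\Big)=y+\frac{\|D\|_\infty}{\xi}\ge\iota_\xi.$$

Indeed, if $\|D\|_\infty\le\xi$, the triple is $\xi$-indifferent. Otherwise the middle expression exceeds 1.

We apply Sion's minimax theorem [18] in the following form: for a function that is affine and continuous in each variable on a product of convex sets, one of them compact, the infimum and supremum can be exchanged. The ball of measures is weak-* compact. The infimum over $\mathcal K$ is upper semicontinuous in $\mu$, so its supremum is attained. We obtain one $\mu$ with $y+\int D\,d\mu\ge\iota_\xi$ throughout $\mathcal K$.

By scaling, (1) holds whenever $f(O)>0$ and $\pi$ has full support. For a general triple, replace $f(S)$ by $f(S)+t|S|$ and mix $\pi$ with the uniform policy with weight $t$. As $t\downarrow0$, the functions $D_X$ converge pointwise and boundedly, because each context uses finitely many draws almost surely. Dominated convergence gives (1). ∎

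### D.2 Proof of Part 2

By the definition of $\gamma(\mathcal C)$, (A2) and scaling, there is $h\in\mathcal C$ on a set $O=\{o_1,\dots,o_m\}$ such that $h(O)=1$ and $\gamma':=\sum_i h(\{o_i\})$ is arbitrarily close to $\gamma(\mathcal C)$. Replace $h$ by the average of $N$ disjoint copies. This preserves both quantities and ensures that $x_i:=h(\{o_i\})\le1/N$.

Give agent $i$ the action $o_i$ and a set $A_i$ of $K$ further actions. Let $\pi_i$ be uniform on $A_i$. Let the random set $R$ contain each action of each $A_i$ independently with probability $x_i$. The objective

$$f(S)=\mathbb E\min\{1,\ h(S\cap O)+|S\cap R|\}$$

belongs to $\mathcal C$. It satisfies $f(O)=1$ and $F(\pi)=1-\prod_i(1-x_i)$.

If $S\cap O=\emptyset$, then $o_i$ and every action of $A_i\setminus S$ have the same gain, namely $x_i\Pr[S\cap R=\emptyset]$. Consequently,

$$0\le D_X(p,c)\le\gamma'\min\{1,c/K\}.$$

Letting $K\to\infty$ in (1) gives $\varrho\le1-\prod_i(1-x_i)$. Now let $N\to\infty$, and then $\gamma'\to\gamma(\mathcal C)$. ∎

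## Appendix E: Proof of Theorem 3

By Theorem 2, we have $\gamma:=\gamma(\mathcal C)>0$ and $\varrho\le1$. Fix a triple $X$, and drop the subscript from $U_X,Y_X,D_X$. All parameters and measures constructed below are independent of $X$.

Let $H(p)$ be the expected value of $f$ when every agent independently contributes a $p$-distributed number of draws from its policy. Then $H(e_1)=F(\pi)$. On $\Delta_L$ the function $H$ is a polynomial, and the product rule gives

$$\frac{\partial H}{\partial p_1}(p)=Y(p,0). \tag{4}$$

### E.1 Regularity Estimates

**Lemma 1.**

**a)** *For $c\ge1$, we have $\sum_{j=0}^{c-1}Y(p,j)\le(c/\gamma)\,Y(p,0)$.*

**b)** *If $p$ has mean at most $M$, then $H(p)\le(1+2M/\gamma^2)F(\pi)$.*

**c)** *If $\theta\in\Delta_L$ and $0<\nu<1/(L+1)$, then*

$$H((1-\nu)e_1+\nu\theta)\le\Big(1+\frac1{\gamma\ln\frac1{\nu(L+1)}}\Big)F(\pi).$$

**d)** *If $O_q$ keeps each element of $O$ independently with probability $q$, then $\mathbb E f(O_q)\ge(1-(1-q)^\gamma)f(O)$.*

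*Proof.* **a)** The sum telescopes to the total, over $i$, of the expected gain from adding $c$ draws of $\pi_i$ to $S_i^{p,0}$. Apply weak submodularity.

**b)** Put $h(z)=H(\mathrm{Ber}(z))$, so that $h'(z)=Y(\mathrm{Ber}(z),0)$. By the mean value theorem, choose $z$ with $h'(z)=F(\pi)$. Let $S$ and $S'$ be independent sets generated with count distributions $\mathrm{Ber}(z)$ and $p$. For fresh draws $a_i\sim\pi_i$, part a) gives

$$\sum_i\mathbb E f(a_i\mid S)=(1-z)Y(\mathrm{Ber}(z),0)+zY(\mathrm{Ber}(z),1)\le\frac2\gamma F(\pi).$$

Therefore $H(p)\le\mathbb E f(S)+\mathbb E f(S'\mid S)\le F(\pi)+(M/\gamma)(2/\gamma)F(\pi)$.

**c)** By monotonicity we may take $\theta=e_L$. Give each agent an independent uniform number in $[0,1]$. It contributes one draw if this number is at most $1-\nu$, and $L$ draws otherwise. For $z\le1-\nu$, apply weak submodularity at the set of draws of the agents whose number is at most $z$. This gives

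$$H((1-\nu)e_1+\nu e_L)\le h(z)+\frac1\gamma(1-z+\nu L)h'(z).$$

We have $h(z)\le F(\pi)$ and $\int_0^{1-\nu}h'\le F(\pi)$, while

$$\int_0^{1-\nu}\frac{dz}{1-z+\nu L}\ge\ln\frac1{\nu(L+1)}.$$

So some $z$ satisfies $(1-z+\nu L)h'(z)\le F(\pi)/\ln\frac1{\nu(L+1)}$.

**d)** This is a continuous version of [5, Lemma 2.3]. With $v(q)=\mathbb E f(O_q)$,

$$(1-q)v'(q)=\mathbb E\sum_{o\in O\setminus O_q}f(o\mid O_q)\ge\gamma\,(f(O)-v(q)).$$

Integrate from $v(0)=0$. ∎

We will twice apply a certificate to a random triple $X'=(f',\pi',O')$ with $f'=f(\varphi(\cdot)\mid R)$. Add $\varrho f(R)\le f(R)$ to (1), use monotonicity, and take expectations. The result is

$$\varrho\,\mathbb E f(\varphi(O'))\le\mathbb E[F'(\pi')+f(R)]+\int\mathbb E D_{X'}\,d\mu. \tag{5}$$

### E.2 Bounding the Number of Draws

Let $\mu$ on $\Omega_M$ certify $\varrho$, where we may assume $M\ge1$. Fix $\nu\in(0,1/2)$ and $L\ge1$.

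In $X'$, each agent has $L$ *slots* and one *target* as its actions. The policy $\pi'$ is uniform on the slots, and $O'$ consists of the targets. Draw one common $z$ uniformly from $[0,1]$, and then treat the agents independently.

- With probability $\nu$, agent $i$ is *frozen*. It adds a $\mathrm{Ber}(z)$ number of draws from $\pi_i$ to $R$, and $\varphi$ is undefined on its actions.
- Otherwise it draws $u_i$ uniformly from $[1-\nu,1]$. Each of its actions is independently *live* with probability $u_i$. The map $\varphi$ sends live slots to independent draws from $\pi_i$, sends a live target to $o_i$, and is undefined on the rest.

The set $\varphi(O')$ contains each $o_i$ independently with probability $(1-\nu)(1-\nu/2)\ge1-2\nu$. In $F'(\pi')+f(R)$, each agent contributes at most one draw. Hence

$$\mathbb E f(\varphi(O'))\ge(1-(2\nu)^\gamma)f(O),\qquad \mathbb E[F'(\pi')+f(R)]\le F(\pi). \tag{6}$$

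Now fix a context $(p,m)$. Let $b$ be the number of distinct slots in $m$ uniform draws. Let $u$ be independent and uniform on $[1-\nu,1]$, and let $c\sim\mathrm{Bin}(b,u)$. Write $\hat p\in\Delta_L$ for the law that $c$ has when $m$ is instead drawn from $p$. Given $z$, the other agents contribute independent numbers of draws from their original policies, with law

$$\tilde p=(1-\nu)\hat p+\nu\,\mathrm{Ber}(z).$$

For an agent that is not frozen, the target is live with probability $u$. A further uniform slot is both new and live with probability $u(1-b/L)$, and its image is then a fresh draw. It follows that

$$\mathbb E D_{X'}(p,m)=(1-\nu)\,\mathbb E[uD(\tilde p,c)]+(1-\nu)\,\mathbb E\Big[u\,\frac bL\,Y(\tilde p,c)\Big]. \tag{7}$$

We bound the last term. For $0\le j\le b$ we have $\int_0^1\Pr[\mathrm{Bin}(b,u)=j]\,du=1/(b+1)$. Together with Lemma 1a), this gives

$$\mathbb E[Y(\tilde p,c)\mid b,z]\le\frac1{\nu(b+1)}\sum_{j=0}^bY(\tilde p,j)\le\frac{Y(\tilde p,0)}{\nu\gamma}.$$

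By (4), the derivative of $H(\tilde p)$ in $z$ is $\nu Y(\tilde p,0)$. The mean of $\tilde p$ is at most $M$, so Lemma 1b) yields

$$\mathbb E_zY(\tilde p,0)\le\frac{1+2M/\gamma^2}{\nu}F(\pi).$$

The last term of (7) therefore lies between 0 and $C\min\{1,m/L\}F(\pi)$, where $C=(1+2M/\gamma^2)/(\gamma\nu^2)$ does not depend on $L$.

Define a signed measure $\mu_1$ on $\Delta_L\times\{0,\dots,L\}$ by

$$\int Q\,d\mu_1=(1-\nu)\int\mathbb E[u\,Q(\tilde p,c)]\,d\mu(p,m)$$

for continuous $Q$. Equations (5)–(7) give

$$\varrho(1-(2\nu)^\gamma)f(O)\le(1+\zeta_L)F(\pi)+\int D\,d\mu_1,\qquad \zeta_L=C\int\min\{1,m/L\}\,d|\mu|(p,m).$$

By dominated convergence, $\zeta_L\to0$ as $L\to\infty$. Choose $\nu$ small and then $L$ large. The measure $\mu_1/(1+\zeta_L)$ certifies a ratio $\varrho_1\le1$ that is as close to $\varrho$ as we wish. We rename this measure $\mu_1$ and keep $L$ fixed.

### E.3 Making the Weights Continuous

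Let $\psi$ be a continuous probability density on $\mathbb R^L$ supported in $\Delta_L$. Choose a new $\nu\in(0,1/(L+1))$ and draw one common $\theta\sim\psi$. Freeze each agent independently with probability $\nu$. A frozen agent adds a $\theta$-distributed number of draws to $R$, and $\varphi$ is undefined on its actions. Elsewhere $\varphi$ is the identity. Take $\pi'=\pi$ and $O'=O$. Then

$$\mathbb E D_{X'}(p,c)=(1-\nu)\,\mathbb E_\theta D((1-\nu)p+\nu\theta,c),$$

$$\mathbb E[F'(\pi')+f(R)]=\mathbb E_\theta H((1-\nu)e_1+\nu\theta).$$

Apply (5) to $\mu_1$, and use Lemma 1c) and 1d). We obtain

$$\varrho_1(1-\nu^\gamma)f(O)\le\Big(1+\frac1{\gamma\ln\frac1{\nu(L+1)}}\Big)F(\pi)+\int D\,d\mu_2,$$

where $\mu_2(\cdot,c)$ has the continuous Lebesgue density

$$q\mapsto(1-\nu)\nu^{-L}\int\psi\Big(\frac{q-(1-\nu)p}{\nu}\Big)\,\mu_1(dp,c),$$

supported in $\Delta_L$. Take $\nu$ small and rescale. This gives a continuous weight $\bar w$, relative to the uniform distribution on $\Delta_L\times\{0,\dots,L\}$, that certifies a ratio $\varrho_2$ as close to $\varrho_1$ as we wish.

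### E.4 Making the Weights Polynomial

For any $\zeta>0$, the Weierstrass approximation theorem gives a rule $w$ with $0\le w-\bar w\le\zeta$. Since $U\ge0$, we have $-D\le Y$. For uniform $(p,c)$ this implies

$$\mathbb E[\bar wD]\le\mathbb E[wD]+\zeta\,\mathbb E[Y].$$

The simplex $\Delta_L$ has volume $1/L!$. Apply Lemma 1a), integrate (4) in $p_1$, and apply Lemma 1b):

$$\mathbb E[Y]\le\frac{L!}{\gamma}\int_{\Delta_L}Y(p,0)\,dp\le C'F(\pi),\qquad C'=\frac{L!}{\gamma}\Big(1+\frac{2L}{\gamma^2}\Big).$$

For every rational $a\ge1+\zeta C'$, the rule $w/a$ therefore certifies $\varrho_2/a$. We can make this ratio arbitrarily close to $\varrho$. A rule that certifies a ratio also certifies all smaller ones. ∎

## Appendix F: Convergence Analysis of `MA-UPL`

Let $w\in\mathcal W_k$ certify $\varrho$. Write $\pi(t)=\pi^w(t)$, and let $\hat\ell(t)$ be the concatenation of the vectors $\hat\ell_i^w(t)$. Let $F_t$ and $\ell_t^w$ be the extension and the surrogate gradient of $f_t$.

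**Outdated copies.** Under any rule, each coordinate of a gradient estimate is at most $WB$ in absolute value. Projection is nonexpansive, so agent $j$'s policy moves by at most $\eta\kappa_jWB$ in $\ell_1$ norm per round. Copies are at most $d$ rounds old. For a fixed rule, the total variation distances between one agent's copies and the current policies thus sum to at most

$$\sigma=\tfrac12 d\eta\kappa WB.$$

A context uses at most $k$ draws from each policy. With exact copies, the gradient estimates would be unbiased and the expected scores would telescope to the policy's value. Coupling the draws therefore gives, conditionally on the history before round $t$,

$$\big\|\mathbb E_t\hat\ell(t)-\ell_t^w(\pi(t))\big\|_\infty\le WBk\sigma,\qquad \big|\mathbb E_t y_{w'}(t)-F_t(\pi^{w'}(t))\big|\le nB\sigma \tag{8}$$

for every $w'\in\mathcal W_k$.

**The certified policy.** Put $u_t=\mathbf 1_{O_t}$. As in [19], nonexpansiveness gives

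$$\langle\hat\ell(t),u_t-\pi(t)\rangle\le\frac{\|\pi(t)-u_t\|_2^2-\|\pi(t+1)-u_t\|_2^2}{2\eta}+\frac\eta2\kappa W^2B^2.$$

We have $\|\pi(1)-u_1\|_2^2\le n$ and

$$\|\pi(t)-u_t\|_2^2-\|\pi(t)-u_{t-1}\|_2^2=2\langle\pi(t),u_{t-1}-u_t\rangle\le|O_t\triangle O_{t-1}|.$$

Sum over $t$, and use (1), (8) and $\|u_t-\pi(t)\|_1\le2n$. This yields

$$\sum_t\mathbb E[\varrho f_t(O_t)-F_t(\pi(t))]\le\frac{n+P}{2\eta}+\frac\eta2T\kappa W^2B^2+2nTWBk\sigma. \tag{9}$$

**Choosing a policy.** We have $\|y(t)\|_2^2\le Jn^2B^2$ and $\|x(1)-e_w\|_2^2\le2$. Also $\|x(t)-x(t-2d)\|_2\le2d\lambda\sqrt J\,nB$. The same projection argument gives

$$\sum_t\langle y(t),e_w-x(t-2d)\rangle\le\frac1\lambda+\frac\lambda2(1+4d)TJn^2B^2.$$

The announced rules and the played actions affect neither the policies nor the scores. Hence

$$\mathbb E f_t(A_t)=\mathbb E\sum_{w'}x_{w'}(t-2d)F_t(\pi^{w'}(t)).$$

Using (8) and the stated value of $\lambda$, we get

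$$\sum_t\mathbb E[F_t(\pi(t))-f_t(A_t)]\le nB\sqrt{2J(1+4d)T}+2nTB\sigma. \tag{10}$$

Add (9) and (10). Since $W,k\ge1$,

$$\mathbb E R_\varrho(T)\le\frac{n+P}{2\eta}+\frac\eta2T\kappa W^2B^2(1+4nkd)+nB\sqrt{2J(1+4d)T}.$$

Substituting $\eta$ proves Theorem 4. ∎

## Appendix G: Proof of Theorem 5

**$\rho_{\rm query}\le\rho_{\rm ind}$.** Fix $\varepsilon\in(0,1)$ and $\xi=\varepsilon\delta/15$. Since $\iota_\xi\le\rho_{\rm ind}$, there is a $\xi$-indifferent triple with $F(\pi)\le\rho_{\rm ind}+\varepsilon$. Apply Theorem 1 to it.

Fix the random bits of an algorithm and run it on $f_0$. List the sets that it queries, plays or outputs, counting two sets for a marginal query. Suppose there are at most $2^{\tau n/2}$ of them. With probability at least $1-2^{-\tau n/2}$ over $Z$, the functions $f_Z$ and $f_0$ agree on the whole list. The run on $f_Z$ is then identical, and each feasible set in the list has value at most $\rho_{\rm ind}+2\varepsilon$.

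Average over the random bits. For large $n$, some $Z$ makes the expected output value, or the expected average reward, at most $\rho_{\rm ind}+3\varepsilon$. The optimum of $f_Z$ is 1. Since $\kappa=Kn$ with $K$ constant, this applies to every algorithm with $2^{o(\kappa)}$ queries.

**$\rho_{\rm ind}\le\rho_{\rm rule}$.** If $\iota_\xi>0$, Theorems 2 and 3 give $\rho_{\rm rule}\ge\iota_\xi$. If $\iota_\xi=0$, use the zero rule. Now let $\xi\downarrow0$.

**$\rho_{\rm rule}\le\rho_{\rm query}$.** Suppose that a rule certifies $\varrho>0$. Then $\gamma(\mathcal C)>0$ by Theorem 2. Choose $k\ge1/\gamma(\mathcal C)$ such that the rule belongs to $\mathcal W_k$. Given $f\in\mathcal C$ with optimum $\mathrm{OPT}$, compute $B=k\kappa\max_vf(\{v\})$. Weak submodularity gives

$$f(\mathcal V)\le B\le k\kappa\,\mathrm{OPT}.$$

If $B=0$, any profile is optimal. Otherwise simulate `MA-UPL` with $f_t=f$, $P=0$ and $d=1$, and return the best profile played. By Theorem 4, $O_k(\kappa^5/\varepsilon^2)$ rounds give expected value at least $(\varrho-\varepsilon)\mathrm{OPT}$. Each round takes polynomial time.

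The three numbers are therefore equal. For Part 1, take a rule that certifies a ratio of at least $\rho(\mathcal C)-\varepsilon$. Choose $k_0$ so that $\mathcal W_{k_0}$ contains it and, when $\rho(\mathcal C)>0$, so that $k_0\ge1/\gamma(\mathcal C)$. Theorem 4 and the simulation above give both claims.

Part 2 follows from the first argument of this appendix after rescaling $\varepsilon$. In Part 3, the upper bound is Theorem 2(2), and the lower bound is the result of [5] stated in Appendix A. ∎

## Appendix H: Limitations

We do not evaluate $\rho(\mathcal C)$ in closed form. The level $k_0$ is independent of the numbers of agents, actions and rounds, but our proof does not bound it effectively. The list $\mathcal W_k$ also grows very quickly, so we make no claim of practical efficiency and report no experiments.

Optimality refers to the approximation ratio, and we have not optimized the regret bound. The algorithm queries sets with several actions of one agent, which the oracle of [1] permits. Non-monotone objectives, general matroids, and classes of bounded curvature, which are not closed under copying or truncation, are outside Theorem 5.
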